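# Metropolis-Hastings algorithms with autoregressive proposals: a short proof of the limit theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Norton and Fox on the limiting acceptance rate of Metropolis-Hastings algorithms with AR(1) proposals, for targets that are a change of measure from a Gaussian. Their formula for the expected squared jump size follows from the same estimate.

The proof splits the $d$ eigen-coordinates at $\sqrt d$. Up to vanishing errors, the change of measure depends only on the first block and the Gaussian acceptance ratio only on the second. The acceptance rate therefore factorises, and Lyapunov's central limit theorem for independent variables is all that is needed. The argument also shows that the two non-Gaussian corrections in the original statement are always zero.

## 1 Introduction

A Metropolis-Hastings (MH) algorithm with an AR(1) proposal and target $\pi_d$ moves from $x\in\mathbb R^d$ by drawing

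$$y=Gx+g+\Sigma^{1/2}\nu,\qquad \nu\sim \mathrm N(0,I),\tag{1.1}$$

and accepting $y$ with probability

$$\alpha(x,y)=1\wedge\frac{\pi_d(y)q(y,x)}{\pi_d(x)q(x,y)},$$

where $q(x,\cdot)$ is the density of (1.1). Our targets have the form

$$\frac{\mathrm d\pi_d}{\mathrm d\tilde\pi_d}(x)=\rho(x):=e^{-\phi_d(x)},\qquad \tilde\pi_d=\mathrm N(A^{-1}b,A^{-1}),\tag{1.2}$$

and $G$ and $\Sigma$ are functions of $A$. The problem is to find the equilibrium acceptance rate and jump size as $d\to\infty$.

For product targets, this problem goes back to Roberts, Gelman and Gilks [11] and Roberts and Rosenthal [12]. Hybrid Monte Carlo was treated in [2]. General accounts based on the symmetry of the MH ratio have since been given by Vogrinc and Kendall [13] and by Dobson, Sanz-Serna and Zygalakis [5]. Their limit theorems also concern product targets.

Changes of measure were studied by Beskos, Roberts and Stuart [3], and then in [6, 9], for random-walk and Langevin proposals. With these proposals and a Gaussian reference, the leading fluctuation of the log acceptance ratio is linear in $\nu$, so one can condition on $x$. For a general AR(1) proposal, a fixed share of the fluctuation can come from $x$ alone (see Section 5.1), and the coordinates of $x$ are dependent under $\pi_d$.

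The general case is the main result of Norton and Fox [7, Thm. 4.1.4], with a companion formula for the jump size [7, Thm. 4.2.1]. Their limit involves a corrected mean $\mu_{ng}$ and variance $\sigma^2_{ng}$, and they remove the corrections under an extra hypothesis [7, Cor. 4.1.1]. A later variant [8, Thm. 5.5 and Cor. 5.6] has the same form. The argument in [7] first uses moments of all orders to control $\phi_d(x)-\phi_d(y)$. It then applies a martingale central limit theorem under $\pi_d$, which calls for bounds on the largest increment, a law of large numbers for the squared increments, and a transfer between the two measures. There is also a gap: the increments are centred by unconditional means, which does not in general give a martingale when the coordinates are dependent.

Our proof needs none of these steps, because it stays under $\tilde\pi_d$, where the eigen-coordinates are independent. It rests on two observations.

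1. Freezing all but the first $\sqrt d$ coordinates hardly changes $\rho(x)$.
2. The first $\sqrt d$ coordinates contribute only $O(d^{-1/2})$ to the variance of the Gaussian log acceptance ratio.

Discarding an initial block of summands is the classical device behind Rényi's theorem that the central limit theorem survives an absolutely continuous change of measure [10]; see also [1]. Our contribution is to apply this device here, with a density that varies with $d$. We do not invoke Rényi's theorem or any result of [7].

Section 2 fixes notation and Section 3 treats the Gaussian reference. Section 4 proves the main theorem and the jump size formula. Section 5 gives two examples concerning the hypotheses, and Section 6 concludes.

## 2 Preliminary results and notation

### 2.1 The proposal is reversible

As in [7], $A$ and $\Sigma$ are symmetric positive definite, $G$ has spectral radius less than $1$, and $G$ and $\Sigma$ are functions of $A$. All coordinates are taken in an orthonormal eigenbasis $q_1,\dots,q_d$ of $A$, with eigenvalues $\lambda_1^2\le\dots\le\lambda_d^2$. Put

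$$m=A^{-1}b,\qquad \tilde m=(I-G)^{-1}g,\qquad \mathcal A=\Sigma^{-1}(I-G^2).$$

The matrices $G$ and $\mathcal A$ are diagonal, with entries $G_i$ and $\tilde\lambda_i^2$, and (1.1) reads

$$y_i-\tilde m_i=G_i(x_i-\tilde m_i)+(1-G_i^2)^{1/2}\tilde\lambda_i^{-1}\nu_i.\tag{2.1}$$

If $x$ has law $\pi^*=\mathrm N(\tilde m,\mathcal A^{-1})$, the pairs $(x_i,y_i)$ are independent and bivariate normal, and $x_i$ and $y_i$ have the same mean and variance. The joint density $\pi^*(x)q(x,y)$ is therefore symmetric in $x$ and $y$. Hence

$$Z:=\log\frac{\tilde\pi_d(y)q(y,x)}{\tilde\pi_d(x)q(x,y)}=\log\frac{\tilde\pi_d(y)}{\pi^*(y)}-\log\frac{\tilde\pi_d(x)}{\pi^*(x)}.\tag{2.2}$$

### 2.2 Notation

We keep the symbols of [7]:

$$\tilde g_i=1-G_i,\quad g_i=1-G_i^2,\quad r_i=1-\tilde\lambda_i^2/\lambda_i^2,\quad \tilde r_i=\lambda_i^2/\tilde\lambda_i^2,\quad \hat r_i=m_i-\tilde m_i,$$

$$\begin{aligned}
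T_{0i}&=\hat r_i^2\lambda_i^2(\tfrac12r_ig_i-\tilde g_i),& T_{1i}&=\hat r_i\lambda_i(r_ig_i-\tilde g_i),& T_{2i}&=\hat r_i\lambda_i(\tilde r_ig_i)^{1/2}(1-r_iG_i),\\
T_{3i}&=\tfrac12r_ig_i,& T_{4i}&=-\tfrac12r_i\tilde r_ig_i,& T_{5i}&=-r_iG_i(\tilde r_ig_i)^{1/2},
\end{aligned}$$

$$\mu_{d,i}=T_{0i}+T_{3i}+T_{4i},\qquad \sigma_{d,i}^2=T_{1i}^2+T_{2i}^2+2T_{3i}^2+2T_{4i}^2+T_{5i}^2.$$

All of these, and the $\lambda_i$, may depend on $d$. When finite limits exist, we write

$$\mu=\lim_{d\to\infty}\sum_{i=1}^d\mu_{d,i},\qquad\sigma^2=\lim_{d\to\infty}\sum_{i=1}^d\sigma^2_{d,i}.\tag{2.3}$$

Estimates are for sufficiently large $d$. Constants $C$ do not depend on $d$ or $i$, and $O(\cdot)$ and $o(\cdot)$ are uniform in $i$.

A plain $\mathrm E$ denotes expectation with $x\sim\tilde\pi_d$ and $y$ drawn from (1.1), and $\|F\|=\mathrm E[F^2]^{1/2}$. Under this law, the variables $\xi_i:=\lambda_i(x_i-m_i)$ and $\nu_i$ are independent standard normals. Expectation with $x\sim\pi_d$ is $\mathrm E_{\pi_d}[F]=\mathrm E[\rho(x)F]$.

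Finally, let $f(z)=1\wedge e^z$, which is $1$-Lipschitz with values in $(0,1]$. Let $a(\mu,\sigma)$ be the mean of $f$ under $\mathrm N(\mu,\sigma^2)$. For $\sigma>0$, splitting the integral at $0$ and completing the square gives

$$a(\mu,\sigma)=\Phi(\mu/\sigma)+e^{\mu+\sigma^2/2}\,\Phi(-\sigma-\mu/\sigma),\tag{2.4}$$

where $\Phi$ is the standard normal distribution function.

## 3 Gaussian targets

When $\phi_d=0$, the acceptance probability is $f(Z)$. This case is due to Norton and Fox [7, Thm. 3.1.2], and we follow their approach to keep the article self-contained.

**Lemma 3.1.** We have $Z=\sum_{i=1}^d(\mu_{d,i}+W_i)$, where

$$W_i=T_{1i}\xi_i+T_{2i}\nu_i+T_{3i}(\xi_i^2-1)+T_{4i}(\nu_i^2-1)+T_{5i}\xi_i\nu_i.$$

When $x\sim\tilde\pi_d$, the $W_i$ are independent, with mean $0$ and variance $\sigma_{d,i}^2$.

*Proof.* Fix $i$ and put $\eta=\lambda_i\hat r_i$ and $w=(\tilde r_ig_i)^{1/2}$. By (2.1),

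$$X:=\lambda_i(x_i-\tilde m_i)=\xi_i+\eta,\qquad Y:=\lambda_i(y_i-\tilde m_i)=G_iX+w\nu_i.$$

Up to an additive constant, coordinate $i$ contributes

$$-\tfrac12(X-\eta)^2+\tfrac12(1-r_i)X^2=\eta X-\tfrac12r_iX^2-\tfrac12\eta^2$$

to $\log(\tilde\pi_d(x)/\pi^*(x))$. By (2.2), its contribution to $Z$ is

$$\eta(Y-X)-\tfrac12r_i(Y^2-X^2)=\tfrac12r_ig_iX^2-\eta\tilde g_iX+w(\eta-r_iG_iX)\nu_i-\tfrac12r_iw^2\nu_i^2.$$

After substituting $X=\xi_i+\eta$, the coefficients of $1,\xi_i,\nu_i,\xi_i^2,\nu_i^2,\xi_i\nu_i$ are $T_{0i},\dots,T_{5i}$. The five polynomials in $W_i$ are centred and orthogonal, with variances $1,1,2,2,1$. ∎

We use Lyapunov's central limit theorem in the following form. *If, for each $d$, the variables $W_1,\dots,W_d$ are independent and centred, and if $\sum_i\mathrm E W_i^2\to\sigma^2<\infty$ and $\sum_i\mathrm E|W_i|^3\to0$, then $\sum_iW_i\to\mathrm N(0,\sigma^2)$ in distribution.* For $\sigma>0$ this is [4, Thm. 27.3], and for $\sigma=0$ it is Chebyshev's inequality.

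**Theorem 3.2.** Suppose the limits (2.3) exist and $\max_i\sigma_{d,i}\to0$. For $x\sim\tilde\pi_d$, we have $Z\to\mathrm N(\mu,\sigma^2)$ in distribution, and so $\mathrm E f(Z)\to a(\mu,\sigma)$.

*Proof.* Since $|T_{ji}|\le\sigma_{d,i}$ for $1\le j\le5$,

$$\sum_i\mathrm E|W_i|^3\le C\sum_i\sigma_{d,i}^3\le C\max_i\sigma_{d,i}\sum_i\sigma_{d,i}^2\to0.$$

Apply Lyapunov's theorem and Lemma 3.1. ∎

This contains [7, Thm. 3.1.2]. The hypothesis there is that $\sum_i|T_{ji}|^{2+\delta}=o\big((\sum_iT_{ji}^2)^{1+\delta/2}\big)$ for $1\le j\le5$ and some $\delta>0$, which together with (2.3) forces $\max_i|T_{ji}|\to0$.

The next fact is an instance of a known relation for MH ratios [13, §3]. It simplifies the limit but is not needed for the main theorem, so we prove it in the Appendix.

**Corollary 3.3.** In Theorem 3.2, $\mu=-\sigma^2/2$ and $a(\mu,\sigma)=2\Phi(-\sigma/2)$.

## 4 Non-Gaussian targets

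Write $|v|_s=|A^sv|$. We group the hypotheses of [7, Thm. 4.1.4] into three assumptions.

**Assumption 4.1.** There are constants $\phi_*,s,s',s''\in\mathbb R$ and $C,p>0$, and a locally bounded function $\delta:[0,\infty)^2\to[0,\infty)$, such that for all $u,v\in\mathbb R^d$,

$$\begin{aligned}
\phi_d(u)&\ge\phi_*,\\
|\phi_d(u)-\phi_d(v)|&\le\delta(|u-m|_s,|v-m|_s)\,|u-v|_{s'},\\
|\phi_d(u)|&\le C(1+|u-m|_{s''}^p).
\end{aligned}$$

**Assumption 4.2.** With $r=\max\{s,s',s''\}$, we have $\sum_{i=1}^d\lambda_i^{4r-1}\le C$. The value $\lambda_1$ is bounded away from $0$.

The lower bound on $\lambda_1$ is implicit in [7], where the proof of Lemma 4.1.1 treats the constant in $|v|_s\le\lambda_1^{2(s-r)}|v|_r$ as independent of $d$. It is automatic when the ordered eigenvalues come from one fixed sequence, and it holds in all the applications in [7]. Section 5.2 shows that the theorem is false without it.

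**Assumption 4.3.** There are $t>0$ and numbers $t_{d,i}=O(d^{-t})$ such that

$$\tilde g_i^2\hat r_i^2\lambda_i,\quad\tilde g_i^2\lambda_i^{-1},\quad g_i\tilde\lambda_i^{-1}\quad\text{are }O(t_{d,i}).$$

Also, $\tilde r_i=O(1)$, the coefficients $T_{1i},\dots,T_{5i}$ are $O(d^{-1/2})$, and the limits (2.3) exist.

These assumptions hold throughout the section. By (2.1),

$$y_i-x_i=-\tilde g_i\hat r_i-\frac{\tilde g_i}{\lambda_i}\xi_i+\frac{g_i^{1/2}}{\tilde\lambda_i}\nu_i.\tag{4.1}$$

Since $\tilde\lambda_i^{-1}=\tilde r_i^{1/2}\lambda_i^{-1}$, Assumption 4.3 gives

$$U_i:=\mathrm E[(y_i-x_i)^2]=\tilde g_i^2\hat r_i^2+\frac{\tilde g_i^2}{\lambda_i^2}+\frac{g_i}{\tilde\lambda_i^2}=O(t_{d,i}\lambda_i^{-1}).\tag{4.2}$$

### 4.1 Expected acceptance rate

Let $k=\lfloor\sqrt d\rfloor$ and define

$$\bar x=(x_1,\dots,x_k,m_{k+1},\dots,m_d),\qquad \bar Z=Z-\sum_{i\le k}W_i.$$

The vector $\bar x$ depends only on the $\xi_i$ with $i\le k$. By Lemma 3.1, $\bar Z$ depends only on the pairs $(\xi_i,\nu_i)$ with $i>k$. So $\bar x$ and $\bar Z$ are independent when $x\sim\tilde\pi_d$. Moreover,

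$$\|Z-\bar Z\|^2=\sum_{i\le k}\sigma_{d,i}^2=O(k/d)\to0.\tag{4.3}$$

The following lemma says that $\rho$ is insensitive both to the proposed move and to the truncation. The statement about the move goes back to [3] and [7, Lem. 4.1.1]. Because $\rho$ is bounded, second moments suffice for it.

**Lemma 4.4.** For $z=y$ and for $z=\bar x$, we have $\|\rho(z)-\rho(x)\|\to0$.

*Proof.* Assumption 4.2 forces $4r-1<0$, since otherwise the sum there would be at least $d\lambda_1^{4r-1}\to\infty$. Hence $k\lambda_k^{4r-1}\le C$, and so $\lambda_k\to\infty$. By Assumption 4.2 and (4.2),

$$\begin{aligned}
\mathrm E|x-m|_r^2&=\sum_i\lambda_i^{4r-2}\le C/\lambda_1,\\
\mathrm E|\bar x-x|_r^2&=\sum_{i>k}\lambda_i^{4r-2}\le C/\lambda_k\to0,\\
\mathrm E|y-x|_r^2&=\sum_i\lambda_i^{4r}U_i=O(d^{-t})\to0.
\end{aligned}$$

The norms $|\cdot|_s$ and $|\cdot|_{s'}$ are at most $C|\cdot|_r$. Thus $|x-m|_s$ and $|z-m|_s$ are bounded in probability, and hence so is $\delta(|x-m|_s,|z-m|_s)$, while $|z-x|_{s'}\to0$ in probability. By Assumption 4.1, $\phi_d(z)-\phi_d(x)\to0$ in probability. Since

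$$|\rho(z)-\rho(x)|\le e^{-\phi_*}\big(1\wedge|\phi_d(z)-\phi_d(x)|\big),$$

the claim follows by bounded convergence. ∎

We can now prove [7, Thm. 4.1.4]. The existence of $\mu_{ng}$ and $\sigma^2_{ng}$, which is assumed there, is part of our conclusion.

**Theorem 4.5.** Suppose Assumptions 4.1–4.3 hold. Put

$$\kappa_{d,i}=\mathrm E_{\pi_d}[\xi_i],\qquad\gamma_{d,i}=\mathrm E_{\pi_d}[\xi_i^2],\qquad c_i=\kappa_{d,i}T_{1i}+(\gamma_{d,i}-1)T_{3i}.$$

Then the limits

$$\mu_{ng}=\mu+\lim_{d\to\infty}\sum_{i=1}^dc_i,\qquad\sigma_{ng}^2=\sigma^2+\lim_{d\to\infty}\sum_{i=1}^dc_i^2$$

exist and equal $\mu$ and $\sigma^2$, and

$$\mathrm E_{\pi_d}[\alpha(x,y)]\to a(\mu_{ng},\sigma_{ng})\qquad\text{as }d\to\infty.$$

*Proof.* The quantity $\rho(x)\alpha(x,y)=\rho(x)\wedge\big(\rho(y)e^Z\big)$ lies between $\rho(x)f(Z)$ and $\rho(y)f(Z)$. Since $\rho\le C$ and $f$ is $1$-Lipschitz and bounded by $1$, Lemma 4.4 and (4.3) give

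$$\|\rho(x)\alpha-\rho(\bar x)f(\bar Z)\|\le\|\rho(y)-\rho(x)\|+\|\rho(x)-\rho(\bar x)\|+C\|Z-\bar Z\|\to0.\tag{4.4}$$

By independence of $\bar x$ and $\bar Z$,

$$\mathrm E_{\pi_d}[\alpha]=\mathrm E[\rho(x)\alpha]=\mathrm E[\rho(\bar x)]\;\mathrm E[f(\bar Z)]+o(1).$$

The first factor tends to $1$ by Lemma 4.4, because $\mathrm E\rho(x)=1$. The second tends to $a(\mu,\sigma)$ by (4.3) and Theorem 3.2.

To identify $\mu_{ng}$ and $\sigma_{ng}^2$, it suffices to show that $\sum_i|c_i|\to0$. The noise $\nu_i$ is standard normal and independent of $x$, so $c_i=\mathrm E_{\pi_d}[W_i]=\mathrm E[\rho(x)W_i]$. For $i>k$, independence gives $\mathrm E[\rho(\bar x)W_i]=0$. Choosing $\varepsilon_i=\pm1$ with $\varepsilon_ic_i=|c_i|$, we obtain

$$\sum_i|c_i|=\mathrm E\Big[\rho(x)\sum_{i\le k}\varepsilon_iW_i\Big]+\mathrm E\Big[\big(\rho(x)-\rho(\bar x)\big)\sum_{i>k}\varepsilon_iW_i\Big].$$

The $W_i$ are orthogonal, so the signs do not affect the norms of the two inner sums. By the Cauchy-Schwarz inequality, the right side is at most $C\|Z-\bar Z\|+C\|\rho(x)-\rho(\bar x)\|$, which tends to $0$. ∎

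The growth bound in Assumption 4.1 was not used. It matters only if (1.2) is read up to a normalising constant. In that case Markov's inequality gives a ball $\{|x-m|_r\le C\}$ with $\tilde\pi_d$-probability at least $\frac12$, and the growth bound controls $\phi_d$ on this ball. So $\mathrm E[e^{-\phi_d(x)}]$ is bounded away from $0$ and $\infty$, and the normalised $\phi_d$ again satisfies Assumption 4.1.

### 4.2 Expected squared jump size

Let $x'$ be the state of the chain after one step from $x$. We combine (4.4) with the usual step of leaving out the coordinate of interest, as in [2, 7].

**Theorem 4.6.** Under Assumptions 4.1–4.3, uniformly in $i$,

$$\mathrm E_{\pi_d}\big[(q_i^T(x'-x))^2\big]=\mathrm E_{\pi_d}[\alpha]\left(\tilde g_i^2\hat r_i^2+\frac{g_i}{\tilde\lambda_i^2}+\frac{2\hat r_i\tilde g_i^2\kappa_{d,i}}{\lambda_i}+\frac{\tilde g_i^2\gamma_{d,i}}{\lambda_i^2}\right)+o(t_{d,i}\lambda_i^{-1}).$$

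*Proof.* Let $F=(y_i-x_i)^2$. The left side is $\mathrm E[F\rho(x)\alpha]$, and by (4.1) the bracket on the right is $\mathrm E[F\rho(x)]$. When $x\sim\tilde\pi_d$, the variable $y_i-x_i$ is Gaussian, so $\|F\|\le\sqrt3\,U_i$.

Let $\bar Z_i=\bar Z-W_i$ if $i>k$, and $\bar Z_i=\bar Z$ otherwise. Then $\bar Z_i$ is independent of $(F,\bar x)$. Since $\|W_i\|=O(d^{-1/2})$, the convergence in (4.4) also holds with $\bar Z_i$ in place of $\bar Z$, uniformly in $i$. By the Cauchy-Schwarz inequality,

$$\mathrm E[F\rho(x)\alpha]=\mathrm E[F\rho(\bar x)]\;\mathrm E[f(\bar Z_i)]+o(U_i)=\mathrm E[F\rho(x)]\;\mathrm E_{\pi_d}[\alpha]+o(U_i).$$

The second equality uses Lemma 4.4, the bound $\mathrm E[F\rho(x)]\le CU_i$, and the fact that $\mathrm E f(\bar Z_i)$ and $\mathrm E_{\pi_d}[\alpha]$ are both $a(\mu,\sigma)+o(1)$. Now apply (4.2). ∎

In [7, Thm. 4.2.1], the last two terms appear as $2\hat r_i\tilde g_i^2\gamma_{d,i}^{1/2}\lambda_i^{-1}u_{d,i}$ and $\tilde g_i^2\gamma_{d,i}\lambda_i^{-2}v_{d,i}$, for unspecified $u_{d,i}\in[-1,1]$ and $v_{d,i}\in[0,1]$. Since $\kappa_{d,i}^2\le\gamma_{d,i}$, Theorem 4.6 gives that statement with

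$$u_{d,i}=\kappa_{d,i}\gamma_{d,i}^{-1/2}\,\mathrm E_{\pi_d}[\alpha],\qquad v_{d,i}=\mathrm E_{\pi_d}[\alpha].$$

## 5 Examples

### 5.1 A proposal for which the current state matters

Take $\lambda_i=i^2$, $\mathcal A=A$, and any $\phi_d$ satisfying Assumption 4.1 with $s=s'=s''=0$. Fix $l>0$ and set

$$(G_i,\hat r_i)=\begin{cases}(1-d^{-1},\ 0),& i\le d/2,\\ (0,\ l\,d^{-1/2}\lambda_i^{-1}),& i>d/2.\end{cases}$$

The low modes move slowly, and the high modes are redrawn with a slightly wrong mean. Assumptions 4.2 and 4.3 hold with $t_{d,i}=d^{-1}$. The only nonzero coefficients are $T_{0i}=-l^2/d$ and $T_{2i}=-T_{1i}=l\,d^{-1/2}$, for $i>d/2$.

Thus $\sigma^2=l^2$ and $\sum_iT_{1i}^2\to l^2/2$, so half of the variance of $Z$ comes from $x$ alone. The extra hypothesis $\sum_i(T_{1i}^2+T_{3i}^2)\to0$ of [7, Cor. 4.1.1] fails. Even so, Theorem 4.5 and Corollary 3.3 give the limiting acceptance rate $2\Phi(-l/2)$ for every such $\phi_d$.

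### 5.2 The eigenvalues must stay away from zero

Take $A=d^{-2}I$, $b=g=0$, $G=(1-d^{-2})^{1/2}I$ and $\Sigma=I$. Let $\phi_d(x)$ be $\cos x_1$ plus the normalising constant, which lies in $[-1,1]$.

Assumption 4.1 holds with $s=\frac12$, $s'=s''=0$ and $\delta\equiv1$, and we have $\sum_i\lambda_i^{4r-1}=1$. Since $\mathcal A=A$ and $\tilde m=m$, every $T_{ji}$ vanishes, and Assumption 4.3 holds with $t_{d,i}=d^{-1}$. Only the lower bound on $\lambda_1$ fails, and the predicted acceptance rate is $a(0,0)=1$.

However, $y_1-x_1-\nu_1\to0$ in probability. Under $\pi_d$, the angle $x_1\bmod2\pi$ converges in law to an angle $\theta$ with density proportional to $e^{-\cos\theta}$, independent of $\nu_1$. The acceptance rate therefore tends to the mean of $f(\cos\theta-\cos(\theta+\nu_1))$, which is less than $1$.

## 6 Concluding remarks

The passage from Gaussian to non-Gaussian targets comes down to the single approximation (4.4), in which the two factors are independent. The same split of the coordinates gives the acceptance rate, the vanishing of the corrections, and the jump size. In particular, under the hypotheses of Norton and Fox the limiting acceptance rate is always $2\Phi(-\sigma/2)$. It can be computed from the proposal and the Gaussian reference, without knowing any moments of $\pi_d$.

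## Appendix: Proof of Corollary 3.3

By the proof of Lemma 3.1, $\mu_{d,i}+W_i$ is the log MH ratio for coordinate $i$ alone. Its exponential is the ratio of the reversed joint density of $(x_i,y_i)$ to the forward one, and so has mean $1$. Hence $\mu_{d,i}=-\log\mathrm E e^{W_i}$.

We have $|W_i|\le C\sigma_{d,i}(1+\xi_i^2+\nu_i^2)$ and $\max_i\sigma_{d,i}\to0$. The inequality $|e^w-1-w-\frac12w^2|\le|w|^3e^{|w|}$ then gives

$$\mathrm E e^{W_i}=1+\tfrac12\sigma_{d,i}^2+O(\sigma_{d,i}^3).$$

So $\mu_{d,i}=-\frac12\sigma_{d,i}^2+O(\sigma_{d,i}^3)$, and summing over $i$ yields $\mu=-\sigma^2/2$. The value of $a(\mu,\sigma)$ follows from (2.4) when $\sigma>0$, and from $f(0)=1$ when $\sigma=0$. ∎

## References

[1] D. J. Aldous and G. K. Eagleson. On mixing and stability of limit theorems. *Ann. Probab.* 6 (1978), 325–331.

[2] A. Beskos, N. Pillai, G. Roberts, J. M. Sanz-Serna and A. Stuart. Optimal tuning of the hybrid Monte Carlo algorithm. *Bernoulli* 19 (2013), 1501–1534.

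[3] A. Beskos, G. Roberts and A. Stuart. Optimal scalings for local Metropolis–Hastings chains on nonproduct targets in high dimensions. *Ann. Appl. Probab.* 19 (2009), 863–898.

[4] P. Billingsley. *Probability and Measure*, 3rd edition. Wiley, 1995.

[5] P. Dobson, J. M. Sanz-Serna and K. C. Zygalakis. Optimal scaling of MCMC algorithms: the Hamiltonian approach. arXiv:2607.00586, 2026.

[6] J. C. Mattingly, N. S. Pillai and A. M. Stuart. Diffusion limits of the random walk Metropolis algorithm in high dimensions. *Ann. Appl. Probab.* 22 (2012), 881–930.

[7] R. A. Norton and C. Fox. Metropolis-Hastings algorithms with autoregressive proposals, and a few examples. Electronics Technical Report 2016-1, University of Otago. arXiv:1605.05441, 2016.

[8] R. A. Norton and C. Fox. Tuning of MCMC with Langevin, Hamiltonian, and other stochastic autoregressive proposals. arXiv:1610.00781, 2016.

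[9] N. S. Pillai, A. M. Stuart and A. H. Thiéry. Optimal scaling and diffusion limits for the Langevin algorithm in high dimensions. *Ann. Appl. Probab.* 22 (2012), 2320–2356.

[10] A. Rényi. On mixing sequences of sets. *Acta Math. Acad. Sci. Hungar.* 9 (1958), 215–228.

[11] G. O. Roberts, A. Gelman and W. R. Gilks. Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* 7 (1997), 110–120.

[12] G. O. Roberts and J. S. Rosenthal. Optimal scaling of discrete approximations to Langevin diffusions. *J. R. Stat. Soc. B* 60 (1998), 255–268.

[13] J. Vogrinc and W. S. Kendall. Counterexamples for optimal scaling of Metropolis–Hastings chains with rough target densities. *Ann. Appl. Probab.* 31 (2021). arXiv:1910.09485.
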